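# Guard Synthesis for Threshold Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold automata model fault-tolerant distributed algorithms in which a process moves once it has received enough messages. Balasubramanian showed that it is undecidable whether the unknown coefficients in a sketch of such an automaton can be chosen so that it becomes correct. In that problem, each unknown threshold has to be a single linear expression. We study synthesis when the number of linear expressions is not fixed in advance. Coefficients are integers of unbounded size. The undesirable behaviors are given by a Presburger condition on the first and last configuration of a run, which includes coverability.

We show that it is decidable, for any number of parameters, whether a sketch has correct piecewise linear thresholds. A solution is an ordinary threshold automaton with the same locations and environment.

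We then consider thresholds built from linear expressions by minimum and maximum. These amount to conjunctions and disjunctions of threshold guards. Their synthesis is decidable when they depend on at most two parameters, such as the number of processes and the bound on the number of faults. With three parameters it is undecidable, even for acyclic sketches and coverability. The reason is topological: a solution contracts a loop in a simplicial complex.

## 1. Introduction

Threshold automata [11] describe fault-tolerant algorithms that are run by any number of identical processes. Shared counters record how many messages of each kind have been sent. A process may take a step when a counter has passed a threshold such as $t+1$ or $n-t$, where $n$ is the number of processes and $t$ bounds the number of faulty ones. An algorithm should work for all parameter values that satisfy a resilience condition such as $n>3t$. For reachability properties this can be checked automatically, because the reachability relation is definable in Presburger arithmetic [2].

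Choosing the thresholds is a delicate part of designing these algorithms. Lazić, Konnov, Widder and Bloem [13] proposed to automate it. The designer supplies the control flow, and a tool finds the coefficients of each threshold $an+bt+c$. They restrict to thresholds between $0$ and $n$ with bounded denominators, which makes the search space finite. Balasubramanian [1] proved that coefficient synthesis is undecidable in general.

Both works prescribe that each unknown threshold is *one* linear expression. The model itself does not require this. A rule may carry any number of guards, and two locations may be joined by any number of rules. We ask whether a sketch can be completed when neither the number of linear expressions nor the size of their integer coefficients is bounded.

One could simply ask whether suitable threshold values exist for every parameter value. This is a Presburger sentence. But a positive answer need not give a threshold automaton, since the values may have to depend on residues of the parameters. We consider two classes of thresholds that always give one.

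- *Piecewise linear* thresholds select one of finitely many linear expressions by testing linear inequalities on the parameters.
- *Min-max* thresholds, such as $\max(t+1,n-2t)$, use no such tests. They arise when a guard is replaced by conjunctions and disjunctions of guards of the same kind on the same counter.

Our results are summarized below. The columns count the parameters on which the thresholds may depend. Other parameters, such as the actual number of faults, are not counted.

| Thresholds (integer coefficients) | Two parameters | Three or more parameters |
|---|---|---|
| linear, or a maximum of linear expressions | undecidable (Proposition 2.4) | undecidable |
| min-max | **decidable** (Theorem 4.1) | **undecidable** (Theorem 4.2) |
| piecewise linear | **decidable** | **decidable** (Theorem 3.1) |

The first row is a simple variant of the theorem of [1], included for comparison. The decidability results hold for all sketches, and for all violations given by a Presburger condition on the first and last configuration of a finite run. The undecidability results hold for acyclic sketches and coverability.

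So, in the classical setting with parameters $n$ and $t$, allowing conjunctions and disjunctions of guards makes synthesis decidable. With two kinds of faults it does not, but it becomes decidable again if tests on the parameters are allowed.

For piecewise linear thresholds, we show that it suffices to solve the problem along families of parameter values that grow at widely separated rates. This condition is one Presburger sentence. A min-max threshold is in addition continuous at large scale, so the problem becomes one of making a continuous choice over the directions in which the parameters can grow. With two parameters the directions form an arc. Every rational direction imposes an arithmetic constraint, and we show that these infinitely many constraints form a regular labelling of the Stern–Brocot tree. With three parameters the directions form a triangle, and a continuous choice can be forced to contract a loop.

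**Related work.** The closest works are [1], [2] and [13]. From [1, 2] we use only the definability of reachability. Functions satisfying a Presburger specification can be synthesized if division and remainders are allowed in the result [12]. Searching for finitely many terms that cover all inputs underlies the method of [16]; here we also have to detect that no such terms exist. For specifications that are quantifier-free and have no congruences, this could be done with Herbrand's theorem and Gurevich's decision procedure for ordered abelian groups [7]. Congruences do arise from threshold automata, and we give a direct argument based on the classical description of the orders on $\mathbb Z^r$ (see [17]).

The link between min-max expressions and continuous piecewise linear functions goes back to McNaughton [14]. Building such functions on unimodular cones is standard in that area [15]. The use of loop contractibility to prove undecidability in distributed computing is due to Gafni and Koutsoupias [5] and Herlihy and Rajsbaum [8]. There the disc that fills the loop comes from the executions of a protocol. Here it comes from the parameter values.

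**Organization of the paper.** Section 2 defines the synthesis problems. Section 3 treats piecewise linear thresholds, and Section 4 treats min-max thresholds. Section 5 lists open questions.

## 2. Preliminaries

Throughout, *affine* functions have integer coefficients, *polyhedra* are rational, and $|\cdot|$ is the maximum norm.

### 2.1. Threshold Automata

We use the model of [1].

**Environment.** An environment consists of a finite set $\Pi$ of variables over $\mathbb N$, a *resilience condition* on $\Pi$ given by a linear formula, and a linear function $N$ of $\Pi$ that gives the number of modelled processes.

**Threshold automata.** A threshold automaton has finitely many *locations*, some of them initial, finitely many *shared variables* over $\mathbb N$, and finitely many *rules*. A rule has a source location, a target location, a set of shared variables that it increments, and a guard. The guard is a conjunction of *threshold guards* $b\cdot x\bowtie e$. Here $b$ is a positive integer, $x$ is a shared variable, $\bowtie\ \in\{<,\le,=,\ge,>\}$, and $e$ is an affine function of $\Pi$. The automaton is *acyclic* if its rules form no cycle.

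**Configurations.** A configuration consists of values for $\Pi$ that satisfy the resilience condition, values for the shared variables, and a distribution of $N$ processes over the locations. It is *initial* if the shared variables are zero and only initial locations are occupied. In a step, one process follows a rule whose guard is true, and the increments of that rule are applied. The values of $\Pi$ never change.

### 2.2. Guard Synthesis

**Sketches.** We divide $\Pi$ into *visible* variables $p=(p_1,\dots,p_d)$, which the algorithm may read, and *hidden* variables. A *sketch* is a threshold automaton whose guards may also contain integer-valued *holes* $h=(h_1,\dots,h_k)$. Holes are used like environment variables, as in $x\ge h_1-f$. A hole thus stands for a whole expression, whereas an indeterminate in [1] stands for one coefficient.

**Violations.** A *violation* is a Presburger formula $\psi(\sigma,\sigma',h)$ in two configurations and the holes. A pair $(p,y)\in\mathbb N^d\times\mathbb Z^k$ is *bad* if the following holds when the holes have the values $y$: some initial configuration $\sigma$ with visible values $p$ reaches a configuration $\sigma'$ with $\psi(\sigma,\sigma',y)$. For *coverability*, $\psi$ says that a given location is occupied in $\sigma'$.

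**Fillings.** A *filling* is a function $F:\mathbb N^d\to\mathbb Z^k$. It is *correct* if no pair $(p,F(p))$ is bad. We call $F$

- *linear* if it is affine;
- *min-max* if each coordinate is built from affine functions by $\min$ and $\max$;
- *piecewise linear* if $\mathbb N^d$ can be partitioned into finitely many sets $P\cap\mathbb Z^d$, with $P$ a polyhedron, on each of which $F$ is affine.

The synthesis problem for each of these classes is the following.

> *Given:* an environment, a sketch and a violation.
> *Decide:* whether the class contains a correct filling.

Rational coefficients with a fixed denominator $b$ are covered by using the guard $b\cdot x\bowtie h_i$. Adding unused visible variables does not change the answer, since they can be set to zero.

Each class yields ordinary threshold automata. For a piecewise linear filling, we make one copy of each rule per piece. The copy tests the inequalities of its piece by guards on a fresh shared variable that stays zero. For a min-max filling, the right-hand side of every guard is again a min-max function. We then use equivalences such as
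$$x\ge\max(e,e')\iff x\ge e\wedge x\ge e',\qquad x\ge\min(e,e')\iff x\ge e\vee x\ge e',$$
and turn the disjunctions into parallel rules.

**Example 2.1.** The reliable broadcast algorithm modelled in [10] has visible variables $n,t$ and a hidden variable $f$, with $n>3t$, $t\ge f$ and $N=n-f$. A sketch for it has initial locations $q_0,q_1$ and three rules:

- $q_1\to q_2$ has no guard and increments $x$;
- $q_0\to q_2$ has the guard $x\ge h_1-f$ and increments $x$;
- $q_2\to q_3$ has the guard $x\ge h_2-f$.

Safety is violated if $q_1$ is empty in $\sigma$ and $q_3$ is occupied in $\sigma'$. Since all runs are finite, liveness can be expressed too. A fair run may stop when $q_1$ is empty, $q_0$ is empty or $x<h_1$, and $q_2$ is empty or $x<h_2$. It violates liveness if it stops with some but not all processes in $q_3$. The filling $(t+1,n-t)$ avoids both violations.

**Example 2.2.** The classes differ. The requirement $h=\max(t+1,n-2t)$ is met by a min-max filling but by no linear one. The requirement that $h=0$ for $t=0$ and $h=n$ otherwise is met by a piecewise linear filling but by no min-max one. The requirement $2h\le n\le 2h+1$ is met by a filling, but by no piecewise linear one.

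### 2.3. The Correctness Set

Let $S\subseteq\mathbb Z^d\times\mathbb Z^k$ be the set of pairs that are not bad. In particular, $S$ contains all pairs $(p,y)$ with $p\notin\mathbb N^d$. A filling is correct exactly when its graph lies in $S$.

**Lemma 2.3.** *A Presburger formula defining $S$ can be computed.*

*Proof.* Replace each hole by the difference of two new environment variables. This gives a threshold automaton. The reachability relation of any threshold automaton is defined by a computable existential Presburger formula ([2, Theorem 5]; see also [1, Section 4.1]). So the definition of a bad pair is a Presburger formula. ∎

By quantifier elimination, we fix for the rest of the paper a formula $\Phi(w)$ defining $S$, where $w=(p,y)$. It is a Boolean combination of

- inequalities $\lambda(w)\le c$, where $c\in\mathbb Z$ and $\lambda$ belongs to a finite set $\Lambda$ of integer linear forms, and
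- congruences modulo a fixed integer $m\ge1$.

Correctness of a given piecewise linear or min-max filling is a Presburger sentence. Hence a correct filling can be found by enumeration once we know that one exists.

For comparison with what follows, we record a short variant of the theorem of [1].

**Proposition 2.4.** *With two visible variables, acyclic sketches and coverability, linear synthesis is undecidable. This remains true if each hole may be a maximum of affine functions.*

*Proof.* Let the resilience condition be true, and let $N$ be a hidden variable. Any Boolean combination of linear inequalities in $p$ and $h$ can be imposed on a filling: for each way it can fail, add a rule into an error location, with guards on a variable that stays zero.

We reduce from Hilbert's tenth problem, given as a system of equations $X=1$, $X+Y=Z$ and $XY=Z$ over $\mathbb N$. For each unknown $X$, take holes $g_X,h_X$ and impose
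$$h_X\ge0,\qquad p_1=0\Rightarrow h_X=0,\qquad p_2=0\Rightarrow g_X=0,\qquad p_1=p_2\Rightarrow g_X=h_X .$$
The linear fillings that satisfy this are $h_X=a_Xp_1$ and $g_X=a_Xp_2$ with $a_X\in\mathbb N$. The three kinds of equations on the numbers $a_X$ are then expressed by $h_X=p_1$, by $h_X+h_Y=h_Z$, and by $p_2=h_Y\Rightarrow g_X=h_Z$.

For maxima, add for each hole $h$ a hole $h'$ and impose $h+h'=0$. Both are convex, so $h(p+e)+h(p-e)=2h(p)$ whenever $p,p\pm e\in\mathbb N^2$. Taking $e=(1,0),(0,1),(1,1)$ shows that $h$ is affine. ∎

## 3. Decidability of Piecewise Linear Synthesis

**Theorem 3.1.** *Piecewise linear synthesis is decidable, for any number of visible variables. If a correct piecewise linear filling exists, one can be computed.*

We first state a criterion that can be checked in Presburger arithmetic. We then show that it is necessary and sufficient.

### 3.1. The Criterion

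Let $L_r$ be the group of affine forms $a_0+a_1s_1+\dots+a_rs_r$. We order it lexicographically: a form is positive if its last nonzero coefficient is. Put $s_0=1$. For an integer $K\ge1$, call $s\in\mathbb Z^r$ *$K$-separated* if $s_i\ge Ks_{i-1}$ for $1\le i\le r$. A tuple $w\in L_r^{d+k}$ is *eventually in $S$* if there is a $K$ such that $w(s)\in S$ for all $K$-separated $s$.

**Lemma 3.2.** *A correct piecewise linear filling exists if and only if for every $\pi\in L_d^{\,d}$ there is an $\eta\in L_d^{\,k}$ such that $(\pi,\eta)$ is eventually in $S$.*

We will need the same notion in other groups. Let $G$ be an ordered abelian group with a distinguished element $1$. A tuple $w\in G^{d+k}$ is *valid* if the following holds for every homomorphism $\rho:G\to\mathbb Z$ with $\rho(1)=1$: the formula $\Phi$ is true when its inequalities are evaluated at $w$ in $G$ and its congruences are evaluated at $\rho(w)$. The map $\rho$ need not preserve the order.

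For $G=L_r$, these homomorphisms are the evaluations at points $s\in\mathbb Z^r$. If $K$ is large and $s$ is $K$-separated, each inequality of $\Phi$ has the same truth value at $w(s)$ as at $w$. Moreover, the $K$-separated points meet every residue class modulo $m$. So a tuple over $L_r$ is eventually in $S$ if and only if it is valid.

Only $s\bmod m$ matters for validity, so it is a Presburger condition on the coefficients of $w$. The criterion of Lemma 3.2 is therefore a Presburger sentence, and the lemma implies Theorem 3.1.

### 3.2. Proof of Lemma 3.2

($\Rightarrow$): Extend a correct piecewise linear filling by zero outside $\mathbb N^d$. Given $\pi$, each inequality defining a piece has a constant truth value at $\pi(s)$ for all sufficiently separated $s$. So these points lie in one piece, on which the filling is an affine function $f$. Take $\eta=f(\pi)$.

($\Leftarrow$): Suppose that there is no correct piecewise linear filling. We construct a $\pi$ that violates the criterion.

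**First stage: An ordered group without a solution.** Call a polyhedron $P$ *solved* if there is an affine $f$ with $(p,f(p))\in S$ for all $p\in P\cap\mathbb Z^d$. No finite family of solved polyhedra covers $\mathbb Z^d$, since such a cover could be refined to a partition and would give a filling.

There are countably many solved polyhedra. So there is a sequence $p^{(1)},p^{(2)},\dots$ in $\mathbb Z^d$ that has only finitely many terms in each of them. By a diagonal argument, we may assume that the sign of $g(p^{(j)})$ is eventually constant for every affine form $g$.

Let $G$ be the group of affine forms in $p$, modulo those that eventually vanish on the sequence. Order it by the eventual sign, and write $<$ for this order. Then $G$ is free of rank $r+1$ for some $r\le d$, and its least positive element is $1$. Let $\pi\in G^d$ consist of the classes of $p_1,\dots,p_d$.

We claim that no $\eta\in G^k$ makes $(\pi,\eta)$ valid in $(G,<)$. Suppose that the class of an affine map $f$ does. Let $P$ be the polyhedron given by the following constraints.

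- We require $g(p)=0$ for each $g$ in a finite generating set of the eventually vanishing forms.
- For each inequality $\lambda(w)\le c$ of $\Phi$, we require $\lambda(p,f(p))\le c$ or $\lambda(p,f(p))\ge c+1$, whichever holds in $G$.

For $p\in P\cap\mathbb Z^d$, evaluation at $p$ is a homomorphism $G\to\mathbb Z$ that fixes $1$. The inequalities of $\Phi$ have the same truth values at $(p,f(p))$ as at $(\pi,\eta)$. Hence validity gives $(p,f(p))\in S$, and $P$ is solved. But $P$ contains almost all terms of the sequence, a contradiction.

**Second stage: Making the order lexicographic.** The convex subgroups of $G$ form a finite chain. Its successive quotients are free and archimedean. By Hölder's theorem we can therefore write
$$G=G_0\oplus G_1\oplus\dots\oplus G_e ,$$
where $G_0=\mathbb Z\cdot1$, each $G_i$ is isomorphic to an ordered subgroup of $\mathbb R$, and an element has the sign of its last nonzero component. Let $\pi_i\in G_i^d$ be the component of $\pi$ in $G_i$.

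*Claim.* For each $i\ge1$ there is an order $\prec_i$ on $G_i$, lexicographic with respect to some basis, with the following property. For every $\eta\in G_i^k$ there is an $\eta'\in\eta+mG_i^k$ such that, for all $\lambda\in\Lambda$, the $<$-sign of $\lambda(\pi_i,\eta')$ equals the $\prec_i$-sign of $\lambda(\pi_i,\eta)$.

If $G_i$ has rank one, we keep the order. Otherwise $G_i$ is dense in $\mathbb R$. Fix a residue class in $G_i^k/mG_i^k$ and a sign vector $\varepsilon\in\{-1,0,1\}^\Lambda$. Consider the members $\eta$ of the class such that $\lambda(\pi_i,\eta)=0$ whenever $\varepsilon_\lambda=0$. If there is one, say $\eta_0$, then they are exactly the tuples $\eta_0+mBz$. Here $z$ ranges over tuples from $G_i$, and the columns of $B$ are a basis of the lattice
$$Z_\varepsilon=\{y\in\mathbb Z^k:\lambda(0,y)=0\text{ whenever }\varepsilon_\lambda=0\}.$$
The remaining sign conditions in $\varepsilon$ become a finite system of strict inequalities
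$$g_j+c_j\cdot z>0, \tag{1}$$
with $g_j\in G_i$ and integer vectors $c_j$.

By the transposition theorem for strict inequalities [18, Section 7.8], system (1) has a real solution if and only if $\sum_j\nu_jg_j>0$ for all nonzero $\nu\ge0$ with $\sum_j\nu_jc_j=0$. It suffices to check finitely many integer generators $\nu$ of this cone. Collect the resulting elements $\sum_j\nu_jg_j$, over all residue classes and all $\varepsilon$, in a finite set $E\subseteq G_i$.

The order $<$ on $G_i$ is given by a real linear functional. Approximate it by a nonzero rational functional with the same signs on $E$. Scale this to a primitive element of $\mathrm{Hom}(G_i,\mathbb Z)$ and extend it to a basis. Let $\prec_i$ be the lexicographic order in which this functional is the most significant. Then $\prec_i$ and $<$ give the same signs to all elements of $E$.

Now take any $\eta\in G_i^k$, and let $\varepsilon$ record the $\prec_i$-signs of the elements $\lambda(\pi_i,\eta)$. The system (1) for $\varepsilon$ and the class of $\eta$ has a solution in $(G_i,\prec_i)$. So each of its elements $\sum_j\nu_jg_j$ is positive for $\prec_i$, and hence for $<$. It follows that (1) has a real solution. The inequalities are strict and $G_i$ is dense, so it has a solution $z$ in $(G_i,<)$. Then $\eta'=\eta_0+mBz$ proves the claim.

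Let $\prec$ be the lexicographic combination of the order on $G_0$ and the orders $\prec_1,\dots,\prec_e$. Suppose that $(\pi,\eta)$ is valid in $(G,\prec)$. Apply the claim to the components of $\eta$ in $G_1,\dots,G_e$, and keep its component in $G_0$. The resulting $\eta'$ is congruent to $\eta$ modulo $m$. Each inequality of $\Phi$ has the same truth value at $(\pi,\eta')$ under $<$ as at $(\pi,\eta)$ under $\prec$. So $(\pi,\eta')$ is valid in $(G,<)$, contradicting the first stage.

**Wrapping up.** The ordered group $(G,\prec)$ is isomorphic to $L_r$ by a map that fixes $1$. We have thus found $\pi\in L_r^d\subseteq L_d^d$ such that no $\eta\in L_r^k$ puts $(\pi,\eta)$ eventually in $S$. Suppose that some $\eta\in L_d^k$ does, with constant $K$. Substituting $s_i=K^{i-r}s_r$ for $i>r$ leaves $\pi$ unchanged and gives such an $\eta$ over $L_r$, which is impossible. So the criterion fails at $\pi$. ∎

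## 4. Min-Max Synthesis

For min-max fillings, decidability depends on the number of visible variables.

**Theorem 4.1.** *Min-max synthesis is decidable when there are at most two visible variables. The numbers of holes and hidden variables are arbitrary. If a correct min-max filling exists, one can be computed.*

**Theorem 4.2.** *Min-max synthesis is undecidable with three visible variables. This holds for acyclic sketches and coverability, over the fixed environment with variables $n,t_1,t_2$, resilience condition $n>3t_1+2t_2$ and $N=n$, and with holes occurring only in guards of the form $x\bowtie h_j$.*

### 4.1. Stable Fillings

A function $F$ on a subset of $\mathbb Z^d$ is *stable* if it is Lipschitz, that is, if $|F(p)-F(p')|\le L|p-p'|$ for some constant $L$. For thresholds, this means that adding one process or one tolerated fault changes them by at most a constant. Min-max fillings are clearly piecewise linear and stable. The converse also holds.

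**Lemma 4.3.** *Let $D$ be a finite union of nonempty sets $P_i\cap\mathbb Z^d$, where the $P_i$ are polyhedra. Let $f:D\to\mathbb Z$ be stable, and equal to an affine function $f_i$ on each $P_i\cap\mathbb Z^d$. Then $f$ agrees on $D$ with a min-max function.*

*Proof.* Write $P_i=\{p:g_{ij}(p)\le0\text{ for all }j\}$ with affine $g_{ij}$, and put $\delta_i=\max(0,\max_jg_{ij})$. By Hoffman's bound [9], the distance from $p$ to $P_i$ is at most a constant times $\delta_i(p)$.

The polyhedron $P_i$ is the sum of a polytope and a cone with integer generators, and it contains an integer point. By rounding the coefficients of the generators, every point of $P_i$ is within bounded distance of $P_i\cap\mathbb Z^d$. Also, $\delta_i(p)\ge1$ for integer points $p\notin P_i$. So there is a constant $C$ such that every $p\in\mathbb Z^d$ is within distance $C\delta_i(p)$ of $P_i\cap\mathbb Z^d$.

The function $f-f_i$ is stable and vanishes on $P_i\cap\mathbb Z^d$. Hence $f\le f_i+K\delta_i$ on $D$ for a large integer $K$, with equality on $P_i\cap\mathbb Z^d$. Therefore $f=\min_i(f_i+K\delta_i)$ on $D$. ∎

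### 4.2. Decidability with Two Visible Variables

We prove Theorem 4.1, and may assume that $d=2$. The proof has three phases. We first reduce synthesis to a choice of labels along the arc of directions. We then show that the constraints on this choice are Presburger definable. Finally, we decide whether the choice can be made.

A *direction* is a ray from the origin in $\mathbb R^2$. We identify a rational direction with its primitive integer vector. Arcs of directions are oriented counterclockwise, so the quadrant runs from $(1,0)$ to $(0,1)$. Two rational directions $u,u'$ are *neighbours* if $\det(u,u')=1$. In that case $u,u+u'$ are neighbours, and so are $u+u',u'$. Repeating this subdivision produces every rational direction between $u$ and $u'$; this is the Stern–Brocot tree [6, Section 4.5]. Every irrational direction lies between neighbours that are arbitrarily close to it.

#### 4.2.1. First phase: Routes

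For $\varepsilon\in\{-1,0,1\}^\Lambda$, let $C_\varepsilon\subseteq\mathbb R^{2+k}$ be the convex cone on which each $\lambda\in\Lambda$ has the sign $\varepsilon_\lambda$. A *mode* is a pair $\mu=(\varepsilon,\bar A)$, where $\bar A$ is a $k\times2$ matrix over $\mathbb Z/m\mathbb Z$. There are finitely many modes.

An integer matrix $A$ *has mode $\mu$* on an open arc if $A\equiv\bar A\pmod m$ and $(\xi,A\xi)\in C_\varepsilon$ for all $\xi$ with direction in the arc. The forms $\lambda$ with $\varepsilon_\lambda=0$ then vanish on the whole graph of $A$.

The mode $\mu$ is *good* if there is a $c\in\mathbb Z^k$ such that $\Phi$ is true under the following evaluation, for every $p\in\{0,\dots,m-1\}^2$.

- Congruences are evaluated at $(p,\bar Ap+c)$.
- A form $\lambda$ has the value $\lambda(0,c)$ if $\varepsilon_\lambda=0$, and the value $\varepsilon_\lambda\cdot\infty$ otherwise.

This is a Presburger sentence, so the good modes can be computed.

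To see what this means, let $A$ have mode $\mu$ on the open arc between rational directions $u,u'$, of angle less than $\pi$. Call an integer point $\alpha u+\beta u'$ *$K$-deep* if $\alpha,\beta\ge K$. If $\varepsilon_\lambda\ne0$, then $\xi\mapsto\varepsilon_\lambda\lambda(\xi,A\xi)$ is nonnegative at $u$ and $u'$ and positive at one of them. So it is uniformly large at $K$-deep points when $K$ is large. The $K$-deep points also meet all residue classes. Therefore
$$\mu\text{ is good}\iff\text{for some }c\text{ and }K,\ (p,Ap+c)\in S\text{ for all }K\text{-deep }p. \tag{2}$$

Points that are not deep lie on lines parallel to $u$ or $u'$. To handle them, let $u$ be a rational direction and $v\in\mathbb Z^k$. Call $(u,v)$ a *good ray* if for every $p\in\mathbb Z^2$ there is a $y\in\mathbb Z^k$ such that $(p+su,\,y+sv)\in S$ for all large integers $s$. By (2), if $A$ has a good mode on an open arc containing $u$, then $(u,Au)$ is a good ray.

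For a rational direction $u$, let $R_u$ be the set of pairs $(\mu,\mu')$ of good modes for which there are integer matrices $A,A'$ such that

- $A$ has mode $\mu$ on an open arc ending at $u$,
- $A'$ has mode $\mu'$ on an open arc starting at $u$, and
- $Au=A'u$, and $(u,Au)$ is a good ray.

**Definition 4.4.** A *route* consists of rational directions $(1,0)=u_0<\dots<u_r=(0,1)$ and modes $\mu_0,\dots,\mu_{r+1}$ such that

1. $(\mu_i,\mu_{i+1})\in R_{u_i}$ for $0\le i\le r$, and
2. $(\mu_i,\mu_i)\in R_u$ for $1\le i\le r$ and all rational $u$ with $u_{i-1}<u<u_i$.

**Lemma 4.5.** *A correct min-max filling exists if and only if there is a route and every $p\in\mathbb N^2$ has some $y$ with $(p,y)\in S$.*

*Proof.* ($\Rightarrow$): The expressions for a correct min-max filling define a function $F$ on $\mathbb R^2$, and $(p,F(p))\in S$ for all $p\in\mathbb Z^2$. Dropping all constant terms gives a Lipschitz, positively homogeneous function $H$ such that $F-H$ is bounded.

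Cut the circle of directions at the coordinate axes. Whenever two affine functions in the expressions have distinct linear parts, also cut where these linear parts agree. At sufficiently deep points of each resulting arc, the order of the affine functions is fixed. So $F(p)=Ap+c$ at these points, for an integer matrix $A$, and $H$ agrees with $A$ on the arc.

Cut further at the zeros of the nonzero forms $\xi\mapsto\lambda(\xi,A\xi)$. Now the matrix of each arc has a mode on it, and this mode is good by (2). For any rational $u$ and integer $p$, the function $s\mapsto F(p+su)$ is eventually affine with slope $H(u)$. So $(u,H(u))$ is a good ray. Hence the cuts in the quadrant and the modes of the adjacent arcs form a route.

($\Leftarrow$): We first construct a continuous, positively homogeneous function $H$ on the quadrant, together with finitely many rational *break directions* that include both axes, such that

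- between consecutive break directions, $H$ is given by an integer matrix with a good mode, and
- $(u,H(u))$ is a good ray for each break direction $u$.

Fix matrices that witness $(\mu_i,\mu_{i+1})\in R_{u_i}$ for each $i$. They define $H$ near each $u_i$. It remains to fill the arc from $u_{i-1}$ to $u_i$. Write $\mu_i=(\varepsilon,\bar A)$. We first find a local solution around each direction inside this arc.

At a rational direction $u$, we use witnesses for $(\mu_i,\mu_i)\in R_u$. This local solution has mode $\mu_i$ on both sides of $u$, and a good ray at $u$.

Now let $\xi=(\xi_1,\xi_2)$ have irrational direction. The matrices at the two ends of the arc give points of $C_\varepsilon$ above directions on both sides of $\xi$. By convexity, $(\xi,y)\in C_\varepsilon$ for some real $y$. Let $A$ be one of these two matrices, and let $Z_\varepsilon$ be the lattice defined in Section 3.2. Then $y-A\xi$ lies in the real span of $Z_\varepsilon$.

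Adding $mz_1$ and $mz_2$ to the columns of $A$, with $z_1,z_2\in Z_\varepsilon$, changes $A\xi$ by $m(\xi_1z_1+\xi_2z_2)$. These vectors are dense in the span of $Z_\varepsilon$, because $\xi_1/\xi_2$ is irrational. So one such matrix $A'$ satisfies $(\xi,A'\xi)\in C_\varepsilon$. The forms with $\varepsilon_\lambda=0$ vanish on the graph of $A'$, and the others keep their signs near $\xi$. Thus $A'$ has mode $\mu_i$ on an open arc around $\xi$.

By compactness, we can cut the arc at finitely many irrational directions so that each closed part lies in the domain of one local solution. For the first and last parts we use the matrices fixed at the ends. Near a cut, the two adjacent local solutions are matrices $A$ and $A'$, both of mode $\mu_i$. Choose neighbours $u,u'$ on the two sides of the cut and very close to it. Between them, use the matrix $A''$ given by
$$A''u=Au,\qquad A''u'=A'u' .$$
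Since $u,u'$ is a basis of $\mathbb Z^2$, the matrix $A''$ is integral and congruent to $\bar A$. By convexity of $C_\varepsilon$, it has mode $\mu_i$ between $u$ and $u'$. The rays $(u,Au)$ and $(u',A'u')$ are good, because $A$ and $A'$ have a good mode on open arcs around $u$ and $u'$. This completes the construction of $H$.

We now define the filling $F$. Between consecutive break directions, (2) gives a correct value $Ap+c$ at all $K$-deep points. All but finitely many of the other points of $\mathbb N^2$ lie on finitely many half-lines $p_0+\mathbb Nu$, with $u$ a break direction. On each of these, the good ray gives correct values $y+sH(u)$ at $p_0+su$ for all large $s$. These values are an affine function of the point, since $u$ is primitive. At the finitely many points that remain, we choose any correct value.

Where these sets overlap, we use the first that applies. The resulting $F$ is correct and piecewise linear. It differs from the Lipschitz function $H$ by a bounded amount, so it is stable. By Lemma 4.3, it is a min-max filling. ∎

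#### 4.2.2. Second phase: Defining the relations $R_u$

The definition of $R_u$ contains the product $Au$ of two unknowns. We show that it can be eliminated.

**Lemma 4.6.** *For all modes $\mu,\mu'$, one can compute a Presburger formula that holds at a primitive $u\in\mathbb N^2$ if and only if $(\mu,\mu')\in R_u$.*

*Proof.* By Section 3.1, being eventually in $S$ is a Presburger condition on tuples over $L_1$. So being a good ray is a Presburger condition on $(u,v)$. It remains to express that some integer matrix $A$ with $Au=v$ has mode $(\varepsilon,\bar A)$ on an arc starting at $u$. Arcs ending at $u$ are treated in the same way, with determinant $-1$ in place of $1$.

If $\det(u,u')=1$, the integer matrices with $Au=v$ correspond to the choices of $v'=Au'\in\mathbb Z^k$. The directions just after $u$ are $u+\theta u'$ for small $\theta>0$. So we have to say that there are $u',v'$ with $\det(u,u')=1$ and

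> $(\ast)$ $\ v\equiv\bar Au$ and $v'\equiv\bar Au'\pmod m$, and each $\varepsilon_\lambda$ is the sign of the first nonzero number among $\lambda(u,v),\lambda(u',v')$, or is zero if both vanish.

Condition $(\ast)$ is Presburger, so only the determinant needs attention.

For each subset of $\Lambda$, consider the subspace $V\subseteq\mathbb R^{2+k}$ on which its forms vanish. If the projection of $V$ to $\mathbb R^2$ is a line, call the two primitive vectors on this line *special*. If the projection is the whole plane, fix a rational matrix $B_V$ whose graph lies in $V$. Let $M$ be $m$ times a common denominator of all the $B_V$.

There are finitely many special $u$, and for fixed $u$ the determinant is linear. For all other $u$, we claim that $\det(u,u')=1$ may be replaced by $\det(u,u')\equiv1\pmod M$. This condition depends only on residues, so it is Presburger.

Suppose that $u',v'$ satisfy this congruence and $(\ast)$. Take $u''$ with $\det(u,u'')=1$, and write $u'=\alpha u+\beta u''$. Then $\beta\equiv1\pmod M$. So $\tilde u=\alpha u+u''$ satisfies $\det(u,\tilde u)=1$ and $\tilde u\equiv u'\pmod M$.

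Let $V$ be the subspace defined by the forms that vanish at $(u,v)$. Its projection contains $u$, which is not special, so the projection is the plane. Put
$$\tilde v=v'+B_V(\tilde u-u').$$
This is an integer vector congruent to $v'$ modulo $m$. Also, $\lambda(\tilde u,\tilde v)=\lambda(u',v')$ whenever $\lambda(u,v)=0$. So $\tilde u,\tilde v$ satisfy $(\ast)$, which proves the claim. ∎

#### 4.2.3. Third phase: Finding a route

**Lemma 4.7.** *It is decidable whether a route exists.*

*Proof.* Eliminate quantifiers in the formulas of Lemma 4.6. Then $R_u$ is determined by the residue of $u$ modulo some $M'$, and by comparisons of finitely many integer linear forms $\kappa(u)$ with constants. Let $T$ exceed the absolute values of these constants.

Using a finite part of the Stern–Brocot tree, split the quadrant into arcs between neighbours so that no $\kappa$ takes both signs on one arc. Fix one of these arcs, with ends $u,u'$. We have
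$$\kappa(au+bu')=a\kappa(u)+b\kappa(u'),$$
where $\kappa(u)$ and $\kappa(u')$ do not have opposite signs.

Identify two natural numbers if they are equal, or if they are both at least $T$ and congruent modulo $M'$. This equivalence is compatible with addition and has finitely many classes. By the displayed identity, the truth values of our formulas at $au+bu'$ depend only on the classes of $a$ and $b$. So we have an additive map $w\mapsto[w]$ from $\mathbb Nu+\mathbb Nu'$ to a finite monoid, and computable relations $R(\gamma)$, such that $R_w=R([w])$ for all primitive $w$.

Let $w,w'$ be neighbours in this arc. Say that the open arc between them can be *crossed from $\mu$ to $\mu'$* if it can be labelled by modes as in a route. That is, the label starts as $\mu$, ends as $\mu'$, and changes only at finitely many rational directions. At every rational direction $z$ inside the arc, the labels before and after $z$ must form a pair in $R_z$.

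The rational directions inside the arc are $aw+bw'$ with coprime $a,b\ge1$, ordered by $b/a$. So the set of such pairs $(\mu,\mu')$ depends only on $\alpha=[w]$ and $\beta=[w']$. Call it $X(\alpha,\beta)$. These sets are the least ones that satisfy the following two rules, where relations are composed from left to right.

1. We have $(\mu,\mu)\in X(\alpha,\beta)$ if $(\mu,\mu)\in R(\alpha'+\beta')$ for every pair $(\alpha',\beta')$ reachable from $(\alpha,\beta)$ by zero or more moves $(\gamma,\delta)\mapsto(\gamma,\gamma+\delta)$ or $(\gamma,\delta)\mapsto(\gamma+\delta,\delta)$.
2. We have $X(\alpha,\alpha+\beta)\circ R(\alpha+\beta)\circ X(\alpha+\beta,\beta)\subseteq X(\alpha,\beta)$.

Indeed, the first rule describes the crossings with no change of mode. The second joins two crossings at $w+w'$. Every crossing arises from these rules, by induction on the largest depth in the Stern–Brocot tree at which its mode changes.

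The monoid and the set of modes are finite, so this least fixed point can be computed. Now go through the quadrant, and compose the relations $R_u$ at the ends of our finitely many arcs with the relations $X$ for their interiors. A route exists if and only if this composition is nonempty. ∎

The other condition in Lemma 4.5 is a Presburger sentence. So Lemmas 4.5 and 4.7 prove Theorem 4.1.

### 4.3. Undecidability with Three Visible Variables

We prove Theorem 4.2. By the unsolvability of the word problem for finitely presented groups, it is undecidable whether a closed edge path in a finite simplicial complex is contractible (see [19, Chapter 9] and [8]).

We may glue one boundary of an annulus along the path, and triangulate so that the other boundary is a triangle. This does not change the homotopy type. So the following problem is undecidable.

> *Given:* a simplicial complex $\mathcal K$ on the vertices $1,\dots,k$ that contains the edges $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$.
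> *Decide:* whether the loop formed by these three edges is contractible in $\mathcal K$.

**First stage: The requirement.** In this subsection we use the coordinates
$$p=(t_1,\ t_2,\ n-3t_1-2t_2-1).$$
This affine change of coordinates has an affine inverse. So it preserves min-max functions and stable functions. It maps the admissible parameter values onto $\mathbb N^3$.

Write $\Sigma p=p_1+p_2+p_3$, and note that $\Sigma p<n$. Let $\operatorname{supp}$ denote the set of indices of the nonzero coordinates. We take one hole per vertex of $\mathcal K$ and require the following.

- **(a)** All $h_j$ are nonnegative, and $h_1+\dots+h_k=\Sigma p$.
- **(b)** The set $\operatorname{supp}h$ is empty or a face of $\mathcal K$.
- **(c)** If some $p_i$ is zero, then $\operatorname{supp}h\subseteq\operatorname{supp}p$.

**Second stage: The sketch.** The locations are $q_0,\dots,q_k$ and $\mathit{err}$, and $q_0$ is initial. The shared variables are $x_1,\dots,x_k$, $\mathit{sum}$, $\mathit{all}$ and $\mathit{zero}$. There are two unguarded rules from $q_{j-1}$ to $q_j$, exactly one of which increments $x_j$ and $\mathit{sum}$. Both rules into $q_k$ also increment $\mathit{all}$. No rule increments $\mathit{zero}$.

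From $q_k$ to $\mathit{err}$ there is a rule without increments for each of the following guards:

1. $\mathit{zero}>h_j$, for each $j$;
2. $\mathit{all}\ge n\wedge\mathit{all}<h_j$, for each $j$;
3. $\bigwedge_j(x_j=h_j)\wedge\mathit{sum}<\Sigma p$, and the same with $\mathit{sum}>\Sigma p$;
4. $\bigwedge_{j\in J}(\mathit{zero}<h_j)$, for each nonempty set $J$ that is not a face;
5. $\mathit{zero}\ge p_i\wedge\mathit{zero}<h_j$, for $i\le3$ and $j\in\{i\}\cup\{4,\dots,k\}$.

The sketch is acyclic. Since $\mathit{sum}=x_1+\dots+x_k$ at all times, each of these guards implies that (a), (b) or (c) fails.

Conversely, suppose that one of them fails. If some $h_j$ lies outside $[0,n]$, a guard of type 1 or 2 holds once all processes are in $q_k$. Otherwise, the $n\ge1$ processes can move to $q_k$ so that $x_j=h_j$ for all $j$. A guard of type 3, 4 or 5 then holds. So $\mathit{err}$ cannot be covered exactly when (a)–(c) hold.

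**Lemma 4.8.** *If there is a correct stable filling, then the loop is contractible. If the loop is contractible, then there is a correct min-max filling.*

*Proof.* Let $F$ be correct and stable with constant $L$, and take an integer $M>kL$. The points $p\in\mathbb N^3$ with $\Sigma p=M$ are the vertices of the standard triangulation of a triangle. Adjacent vertices are at distance one. Let $j(p)$ be the index of a largest coordinate of $F(p)$. By (a), this coordinate is at least $M/k>L$.

If $p,p',p''$ form a small triangle, stability shows that $F(p)$ is positive at $j(p)$, $j(p')$ and $j(p'')$. By (b), these indices form a face. So $j$ is a simplicial map from a disc to $\mathcal K$. By (c), it sends the corners to $1,2,3$ and each side into the corresponding edge. Its boundary is therefore homotopic to the loop, and the loop is contractible.

For the second statement, realize $\mathcal K$ in $\mathbb R^k$ with the unit vectors $e_j$ as vertices. Let $\Delta=\{\xi\in\mathbb R^3_{\ge0}:\Sigma\xi=1\}$, so that the boundary of $\Delta$ is the loop. If the loop is contractible, there is a continuous map $g:\Delta\to\mathcal K$ that is the identity on the boundary. The sets $U_j=\{\xi:g(\xi)_j>0\}$ form an open cover of $\Delta$.

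Every rational fan can be refined into *unimodular* cones, that is, cones generated by part of a lattice basis [4, Section 2.6]. So we can split $\mathbb R^3_{\ge0}$ into unimodular cones that induce an arbitrarily fine triangulation of $\Delta$. Make it so fine that, for each generator $u$, all triangles containing the vertex $u/\Sigma u$ lie in one set $U_{j(u)}$. Put
$$H(u)=(\Sigma u)\,e_{j(u)},$$
and extend $H$ linearly to each cone. Then $H$ is continuous, and its matrices are integral because the cones are unimodular. So $H$ is piecewise linear and stable on $\mathbb N^3$. By Lemma 4.3, it is min-max.

Condition (a) holds at the generators, and hence everywhere by linearity. If $u,u',u''$ generate a cone, then $g$ maps the corresponding triangle to points whose coordinates $j(u),j(u'),j(u'')$ are all positive. So these indices form a face, which gives (b).

Finally, let $p\ne0$ have a zero coordinate. It is a positive combination of generators $u$ of one cone, with $\operatorname{supp}u\subseteq\operatorname{supp}p$. Each $u/\Sigma u$ lies on the boundary of $\Delta$ and is fixed by $g$, so $j(u)\in\operatorname{supp}u$. This gives (c). ∎

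Min-max fillings are stable, so Lemma 4.8 proves Theorem 4.2. It also proves undecidability for every class of stable fillings that contains the min-max fillings. One such class consists of the rounded min-max expressions with rational coefficients.

### 4.4. A Special Case of Min-Max Synthesis

The reduction above relies on the disjunctions in (b) and (c). Conditions on quorum sizes are often conjunctions of linear inequalities. In that case there is no topological obstruction, whatever the number of visible variables.

**Proposition 4.9.** *Suppose that the admissible values of $p$ are the integer points of a polyhedron $P\subseteq\mathbb R^d_{\ge0}$. Suppose also that there is a polyhedron $Q$ such that, for these $p$, we have $(p,y)\in S$ exactly when $(p,y)\in Q$. Then a correct min-max filling exists if and only if a correct piecewise linear filling does. Min-max synthesis is therefore decidable on such instances.*

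*Proof.* Let $F$ be correct and piecewise linear. We may assume that $P$ contains an integer point $p_0$. Split the recession cone $C$ of $P$ into a fan of unimodular cones. For each generator $u$, the function $s\mapsto F(p_0+su)$ is eventually affine, with some integer slope $H(u)$. Then $(u,H(u))$ lies in the recession cone of $Q$. Extend $H$ linearly to each cone. It is Lipschitz and integral at integer points, and its graph lies in the recession cone of $Q$.

There is a finite set $B\subseteq P\cap\mathbb Z^d$ with $P\cap\mathbb Z^d=B+(C\cap\mathbb Z^d)$. Put $F'(p)=F(b)+H(p-b)$, where $b$ is the first element of $B$ with $p-b\in C$. On $P\cap\mathbb Z^d$, this function is piecewise linear and stable, and its graph lies in $Q$. Lemma 4.3 turns it into a correct min-max filling. Decidability follows from Theorem 3.1. ∎

## 5. Conclusion

Threshold guards with integer coefficients can be synthesized without any bound on the coefficients, provided that the number of guards is not prescribed. If tests on the parameters are allowed, this holds for any number of visible variables. If only conjunctions and disjunctions are allowed, it holds for two visible variables and fails for three.

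The decision procedures use the model only through Lemma 2.3. They therefore apply to any model and specification with an effectively Presburger definable correctness set. One example is reachability in the layered threshold automata with synchronous actions of [3].

We have not determined the complexity of the two decidable problems, or how many guards a solution may need. We have also not treated unknown denominators in the decidable cases, or temporal violations that go beyond conditions on the two ends of a run.

## References

[1] A. R. Balasubramanian. Coefficient synthesis for threshold automata. arXiv:2304.08917.

[2] A. R. Balasubramanian, J. Esparza, M. Lazić. Complexity of verification and synthesis of threshold automata. ATVA 2020, LNCS 12302, 144–160.

[3] P. Eichler, S. Jacobs. Modular parameterized model checking of threshold-based distributed algorithms. arXiv:2611.07919, 2026.

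[4] W. Fulton. *Introduction to Toric Varieties*. Princeton University Press, 1993.

[5] E. Gafni, E. Koutsoupias. Three-processor tasks are undecidable. SIAM J. Comput. 28(3), 970–983, 1999.

[6] R. L. Graham, D. E. Knuth, O. Patashnik. *Concrete Mathematics*, 2nd edition. Addison-Wesley, 1994.

[7] Y. Gurevich. Elementary properties of ordered abelian groups. Algebra i Logika 3(1), 5–39, 1964.

[8] M. Herlihy, S. Rajsbaum. The decidability of distributed decision tasks. STOC 1997, 589–598.

[9] A. J. Hoffman. On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards 49, 263–265, 1952.

[10] I. Konnov, M. Lazić, H. Veith, J. Widder. A short counterexample property for safety and liveness verification of fault-tolerant distributed algorithms. POPL 2017, 719–734.

[11] I. Konnov, H. Veith, J. Widder. On the completeness of bounded model checking for threshold-based distributed algorithms: Reachability. Inf. Comput. 252, 95–109, 2017.

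[12] V. Kuncak, M. Mayer, R. Piskac, P. Suter. Complete functional synthesis. PLDI 2010, 316–329.

[13] M. Lazić, I. Konnov, J. Widder, R. Bloem. Synthesis of distributed algorithms with parameterized threshold guards. OPODIS 2017, LIPIcs 95, 32:1–32:20.

[14] R. McNaughton. A theorem about infinite-valued sentential logic. J. Symbolic Logic 16(1), 1–13, 1951.

[15] D. Mundici. *Advanced Łukasiewicz Calculus and MV-algebras*. Springer, 2011.

[16] A. Reynolds, M. Deters, V. Kuncak, C. Tinelli, C. Barrett. Counterexample-guided quantifier instantiation for synthesis in SMT. CAV 2015, LNCS 9207, 198–216.

[17] L. Robbiano. Term orderings on the polynomial ring. EUROCAL 1985, LNCS 204, 513–517.

[18] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[19] J. Stillwell. *Classical Topology and Combinatorial Group Theory*, 2nd edition. Springer, 1993.
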